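# Weak minimal solutions of a nonconvex set-valued optimization problem with a nondense ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider set-valued optimization in a Hausdorff topological vector space ordered by an algebraically solid convex cone $C$. We prove that if $C$ is not dense, then an upper semicontinuous mapping $F$ on a countably compact space has a weak minimal solution whenever each $F(x)+\mathrm{vcl}(C)$ is a vectorially closed proper subset. In metrizable spaces, this statement fails for every dense cone. We also determine the cones for which it holds under cone upper semicontinuity and under Hausdorff cone upper semicontinuity.

**Keywords** Algebraic interior · Nonclosed cone · Set-valued optimization · Vector closure · Weak minimal solution

## 1 Introduction and preliminaries

Throughout, $Y$ is a real Hausdorff topological vector space and $C\neq Y$ is a convex cone in $Y$ that contains $0$ and has nonempty algebraic interior $\mathrm{cor}(C)$. Given a nonempty topological space $K$ and a mapping $F:K\rightrightarrows Y$ with nonempty values, we consider the problem

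$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to}\quad x\in K .$$

We follow the vector approach [14,15]. Thus $\bar x$ is a weak minimal solution if $F(\bar x)$ contains a weak minimal element of $F(K)=\bigcup_{x\in K}F(x)$.

Chinaie, Fakhar, Fakhar and Hajisharifi [4, Theorem 3] proved that a weak minimal solution exists under the following assumptions: $C$ is closed, $K$ is a compact subset of a topological vector space, $F$ is upper semicontinuous, each $F(x)+C$ is vectorially closed, and $F(K)+C\ne Y$. If moreover $\mathrm{int}(C)\neq\emptyset$, the last assumption can be replaced by $F(x)+C\neq Y$ for all $x$ [4, Corollary 6].

Later work has relaxed continuity and compactness for cones with interior points. Gutiérrez and López [10] treated coercive and noncoercive vector problems, and Fakhar, Hajisharifi and Soltani [7] treated such problems in the set approach. Han [12] studied cone upper semicontinuous mappings with cone sequentially compact values. Older results on minimal solutions [5,8,15] impose compactness or completeness conditions on the values or on the image. In particular, minimal elements of a compact image exist for closed cones [2] and for the larger class of cones introduced by Sterna-Karwat [16,17]. The values allowed in [4], however, are subject to algebraic conditions only.

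Our purpose is to find out which topological assumption on $C$ is needed for such values. The main result, Theorem 2, shows that in [4, Theorem 3] it is enough that $C$ be *not dense*. At the same time, $K$ need only be countably compact, and properness need only be assumed for the individual values. Section 5 shows that the condition on $C$ is exact in metrizable spaces, and settles the same question for two weaker continuity notions. More precisely, consider all mappings of a given continuity class on countably compact spaces, with values that are admissible in the sense defined below. All of them have weak minimal solutions if and only if $C$ satisfies the condition in the table.

| Continuity of $F$ | Condition on $C$ | Restriction on $Y$ |
|---|---|---|
| upper semicontinuous | $\mathrm{cl}(C)\neq Y$ | metrizable, for necessity only |
| $C$-upper semicontinuous | $\mathrm{vcl}(C)$ is closed | none |
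| Hausdorff $C$-upper semicontinuous | $\mathrm{int}(C)\ne\emptyset$ | none |

The proof in [4] shows that $F(K)+C$ is vectorially closed. This can fail for a nondense cone, and the values can cease to be proper when $C$ is replaced by its closure (Example 1). We therefore use a different method, which counts the values of $F$ needed to cover a given set. Noncoercive problems are not considered here.

We now fix the notation. We write $\mathbb N=\{0,1,\dots\}$, and $\mathrm{int}$ and $\mathrm{cl}$ denote the topological interior and closure. Let $A$ be a nonempty subset of $Y$.

- The algebraic interior of $A$ is
$$\mathrm{cor}(A)=\{a\in A:\ \forall v\in Y\ \exists\lambda>0,\ a+[0,\lambda]v\subseteq A\}.$$
- The vector closure [1] of $A$ is
$$\mathrm{vcl}(A)=\{y\in Y:\ \exists v\in Y\ \forall\lambda>0\ \exists\lambda'\in[0,\lambda],\ y+\lambda'v\in A\},$$
and $A$ is vectorially closed if $A=\mathrm{vcl}(A)$. We put $\widehat C:=\mathrm{vcl}(C)$.
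- The set of weak minimal elements of $A$ is
$$\mathrm{WMin}(A,C)=\{a\in A:\ A\cap(a-\mathrm{cor}(C))=\emptyset\}.$$
The set $A$ has the *weak domination property* if $A\subseteq \mathrm{WMin}(A,C)+C$.
- The set $A$ is *$C$-proper* if $A+C\neq Y$. We call it *admissible* if it is $C$-proper and $A+\widehat C$ is vectorially closed.

The mapping $F$ is *upper semicontinuous* if, for each $x\in K$ and each open set $U\supseteq F(x)$, we have $F(x')\subseteq U$ for all $x'$ near $x$. Requiring only $F(x')\subseteq U+C$ gives *$C$-upper semicontinuity*. Requiring the latter only for $U=F(x)+V$, with $V$ an open neighborhood of $0$, gives *Hausdorff $C$-upper semicontinuity*; see [14].

The space $K$ is *countably compact* if every countable family of closed sets with the finite intersection property has a common point. Equivalently, every sequence in $K$ has a cluster point.

We fix $q\in\mathrm{cor}(C)$. The following facts are immediate from the definitions.

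- **(P1)** $C+\mathrm{cor}(C)\subseteq\mathrm{cor}(C)$, and $tq\in\mathrm{cor}(C)$ for $t>0$.
- **(P2)** If $y\in Y$, then $y+tq\in\mathrm{cor}(C)$ for all large $t$. Hence the only convex cone containing $C$ and $-q$ is $Y$.
- **(P3)** If $c\in\mathrm{cor}(C)$, then $c-\varepsilon q\in C$ for all small $\varepsilon>0$.

We shall use [4, Proposition 2] in the following form.

**Proposition 1** [4] *For every nonempty set $A\subseteq Y$,*
$$\mathrm{vcl}(A+C)=\{y\in Y:\ y+\varepsilon q\in A+C\ \text{ for all }\varepsilon>0\}.$$

## 2 Some properties of upper semicontinuous mappings

In this section, $F:K\rightrightarrows Y$ is upper semicontinuous and its values are arbitrary nonempty sets. We prove an intersection theorem that will substitute for compactness of $F(K)$.

For $B\subseteq F(K)$, define
$$\nu(B):=\inf\{m\ge1:\ B\subseteq F(x_1)\cup\dots\cup F(x_m)\text{ for some }x_1,\dots,x_m\in K\},$$
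where $\inf\emptyset=\infty$. We call $B$ *large* if $\nu$ is unbounded on the finite subsets of $B$. The first lemma uses a coloring argument of de Bruijn–Erdős type [6].

**Lemma 1** *Let $B\subseteq F(K)$. Assume either that $K$ is compact, or that $K$ is countably compact and $B$ is countable. Then*
$$\nu(B)=\sup\{\nu(E):E\subseteq B,\ E\text{ finite}\}.$$
*In particular, $B$ is large if $\nu(B)=\infty$.*

*Proof* Suppose that $\nu(E)\le m$ for all finite $E\subseteq B$. We must show that $\nu(B)\le m$. For finite $E\subseteq B$, let $\Gamma_E$ consist of those $\gamma\in\{1,\dots,m\}^B$ for which each set $E\cap\gamma^{-1}(i)$ is contained in a single value of $F$. Each $\Gamma_E$ is nonempty and closed in the compact space $\{1,\dots,m\}^B$, and $\Gamma_{E\cup E'}\subseteq\Gamma_E\cap\Gamma_{E'}$. So some $\gamma$ belongs to every $\Gamma_E$.

Points of $Y$ are closed, so the sets $\{x\in K:b\in F(x)\}$ are closed by upper semicontinuity. For fixed $i$, those with $b\in\gamma^{-1}(i)$ have the finite intersection property. Under either assumption they have a common point $x_i$. Hence $B\subseteq F(x_1)\cup\dots\cup F(x_m)$. □

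The first step of the next proof is the local observation behind Choquet–Dolecki type theorems; see [13].

**Lemma 2** *Let $K$ be countably compact, and let $B\subseteq F(K)$ be a countable set with no accumulation point in $F(K)$. Then $\nu(B)<\infty$.*

*Proof* Put $G(x):=F(x)\cap B$. A point of $F(x)\cap\mathrm{cl}(B\setminus F(x))$ would be an accumulation point of $B$. Thus the open set $Y\setminus \mathrm{cl}(B\setminus F(x))$ contains $F(x)$, and upper semicontinuity gives
$$G(x')\subseteq G(x)\quad\text{for all }x'\text{ near }x. \tag{1}$$

Order $\mathcal G:=\{G(x):x\in K\}$ by inclusion. The union of a nonempty chain in $\mathcal G$ is countable, and each of its finite subsets lies in one value of $F$. By Lemma 1, the whole union lies in one value, so the chain has an upper bound in $\mathcal G$. By Zorn's lemma, the maximal members of $\mathcal G$ cover $B$.

Suppose that $G(x_n)$, $n\in\mathbb N$, are distinct maximal members, and let $x$ be a cluster point of $(x_n)$. By (1) and maximality, $G(x_n)=G(x)$ for infinitely many $n$, which is impossible. So there are only finitely many maximal members, and $\nu(B)<\infty$. □

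**Theorem 1** *Let $K$ be countably compact, and let $W_0\supseteq W_1\supseteq\cdots$ be closed subsets of $Y$ such that every $F(K)\cap W_n$ is large. Then $F(K)\cap\bigcap_nW_n\neq\emptyset$.*

*Proof* Choose finite sets $B_n\subseteq F(K)\cap W_n$ with $\nu(B_n)>n$, and put $B:=\bigcup_nB_n$. Then $B$ is countable and $\nu(B)=\infty$. By Lemma 2, $B$ has an accumulation point $z\in F(K)$. For each $n$, the set $B\setminus W_n$ is finite. Since $Y$ is Hausdorff, it follows that $z\in\mathrm{cl}(B\cap W_n)\subseteq W_n$. □

## 3 Weak minimal elements

In this section, we describe admissible sets by means of lines parallel to $q$. We then give a sequential criterion for the existence of weak minimal elements.

**Proposition 2** *The set $\widehat C$ is a vectorially closed convex cone, $C\subseteq\widehat C\subseteq\mathrm{cl}(C)$, and $\widehat C+\mathrm{cor}(C)\subseteq C$.*

*Proof* By Proposition 1, $\widehat C=\{y:y+\varepsilon q\in C\text{ for all }\varepsilon>0\}$. Hence $\widehat C$ is a convex cone lying between $C$ and $\mathrm{cl}(C)$. Proposition 1 with $A=\widehat C$ shows that it is vectorially closed. If $y\in\widehat C$ and $c\in\mathrm{cor}(C)$, then (P3) gives $y+c=(y+\varepsilon q)+(c-\varepsilon q)\in C$ for small $\varepsilon>0$. □

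For a nonempty set $A\subseteq Y$ and $y\in Y$, put
$$T_A(y):=\{t\in\mathbb R:\ y-tq\in A+\widehat C\}.$$
This set is nonempty by (P2), and with any number it contains all smaller ones.

**Proposition 3** *Let $A$ be a nonempty subset of $Y$.*

(i) *$A$ is admissible if and only if $T_A(y)$ has a greatest element for every $y\in Y$.*

(ii) *If $A$ is finite, or if $A$ is $C$-proper and $A+C$ is vectorially closed, then $A$ is admissible.*

(iii) *If $A$ is admissible, then it has the weak domination property.*

*Proof* (i) Let $A$ be admissible, and suppose that $T_A(y)=\mathbb R$. For any $v\in Y$ and large $t$,
$$v=(y-tq)+(v-y+tq)\in A+\widehat C+\mathrm{cor}(C)\subseteq A+C,$$
contrary to $C$-properness. So $T_A(y)$ is bounded above. It contains its supremum because $A+\widehat C$ is vectorially closed.

Conversely, suppose that all the maxima exist. Then $A+C\neq Y$. If $y+\varepsilon q\in A+\widehat C$ for all $\varepsilon>0$, then $\max T_A(y)\geq0$, and so $y\in A+\widehat C$. By Proposition 1, $A+\widehat C$ is vectorially closed.

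(ii) Singletons are admissible by Proposition 2, and finite unions of admissible sets are admissible by (i). If $A+C$ is vectorially closed, then $A+\widehat C\subseteq\mathrm{vcl}(A+C)=A+C$, so $A+\widehat C=A+C$.

(iii) The argument parallels [4, Proposition 6]. Let $a\in A$ and $\tau:=\max T_A(a)\ge0$. Choose $w\in A$ with $a-\tau q\in w+\widehat C$, taking $w=a$ if $\tau=0$. Then $a\in w+C$ by Proposition 2. If $w-b\in\mathrm{cor}(C)$ for some $b\in A$, then (P3) gives $\tau+\varepsilon\in T_A(a)$ for some $\varepsilon>0$, which is impossible. Hence $w\in\mathrm{WMin}(A,C)$. □

The next proof follows the method of the Brézis–Browder ordering principle [3].

**Proposition 4** *Let $D:=\mathrm{cl}(C)\neq Y$, and let $A\subseteq Y$ be nonempty. Assume that $A\cap\bigcap_n(y_n-D)\neq\emptyset$ for every sequence $(y_n)$ in $A$ satisfying $y_{n+1}\in y_n-D$ for all $n$. Then $\mathrm{WMin}(A,C)\neq\emptyset$.*

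*Proof* For $y\in A$, put
$$\delta(y):=\sup\{t\in[0,1]:\ A\cap(y-tq-D)\ne\emptyset\}.$$
Starting from any $y_0\in A$, choose recursively $t_n\ge\delta(y_n)/2$ and $y_{n+1}\in A\cap(y_n-t_nq-D)$. By assumption, there exists $z\in A\cap\bigcap_n(y_n-D)$.

Suppose that $z-w\in\mathrm{cor}(C)$ for some $w\in A$. By (P3), $w\in z-\varepsilon q-C$ for some $\varepsilon\in(0,1]$. Then $\delta(y_n)\geq\varepsilon$, and so $t_n\ge\varepsilon/2$, for every $n$. Summing the steps, we obtain
$$y_0-z-\frac{n\varepsilon}{2}\,q\in D\quad\text{for all }n .$$
Dividing by $n\varepsilon/2$ and letting $n\to\infty$ gives $-q\in D$, which contradicts (P2). Thus $z\in\mathrm{WMin}(A,C)$. □

## 4 Weak minimal solutions of set-valued mappings

We now combine Sects. 2 and 3 to prove the main result.

**Theorem 2** *Let $C$ be not dense in $Y$, and let $F:K\rightrightarrows Y$ be upper semicontinuous. Assume that one of the following conditions holds:*

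(a) *$K$ is countably compact and every $F(x)$ is admissible;*

(b) *$K$ is compact and every $F(x)$ has the weak domination property.*

*Then* (SOP) *has a weak minimal solution. Moreover,*
$$F(K)\subseteq\mathrm{WMin}(F(K),C)+\mathrm{cl}(C). \tag{2}$$

*Proof* It suffices to prove (2). Put $D:=\mathrm{cl}(C)$ and $S(y):=F(K)\cap(y-D)$. Suppose that, for some $v\in F(K)$, the set $A:=S(v)$ contains no weak minimal element of $F(K)$. Note that $v\in A$, and that $S(y)\subseteq A$ for $y\in A$. Our supposition means that
$$\text{for every }a\in A\text{ there is }b\in S(a)\text{ with }a-b\in\mathrm{cor}(C). \tag{3}$$

We claim that $S(y)$ is large for every $y\in A$.

Assume (a), and put
$$T:=T_{F(K)}(y)=\bigcup_{x\in K}T_{F(x)}(y).$$
Then $0\in T$. Let $t\in T$ with $t\geq0$, and choose $a\in F(K)$ with $y-tq\in a+\widehat C$. Then $a\in S(y)\subseteq A$. By (3) and (P3), $a-\varepsilon q\in F(K)+C$ for some $\varepsilon>0$, so $t+\varepsilon\in T$. Hence $T$ has no greatest element.

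Choose $t_k\in T$ with $0\le t_k\to\sup T\in(0,\infty]$, and $a_k\in F(K)$ with $y-t_kq\in a_k+\widehat C$. Then $a_k\in S(y)$. If $a_k\in F(x)$, Proposition 3(i) gives
$$t_k\le\max T_{F(x)}(y)<\sup T .$$
Therefore each value of $F$ contains $a_k$ for only finitely many indices $k$, and so $\nu(\{a_k:k\in\mathbb N\})=\infty$. By Lemma 1, this countable set is large, and hence so is $S(y)$.

Assume (b). By Lemma 1, it is enough to show that $\nu(S(y))=\infty$. Suppose that $S(y)\subseteq F(x_1)\cup\dots\cup F(x_m)$, and put $b_0:=y$. Given $b_k\in S(y)$, choose $i_k\le m$ with $b_k\in F(x_{i_k})$, and then choose
$$a_k\in\mathrm{WMin}(F(x_{i_k}),C)\cap(b_k-C).$$
Since $a_k\in S(y)$, (3) provides $b_{k+1}\in S(y)$ with $a_k-b_{k+1}\in\mathrm{cor}(C)$. By (P1), $a_j-a_k\in\mathrm{cor}(C)$ whenever $j<k$. But $i_j=i_k$ for some $j<k$, and this contradicts the weak minimality of $a_j$ in $F(x_{i_j})$. The claim is proved.

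Now let $(y_n)$ be a sequence in $A$ with $y_{n+1}\in y_n-D$ for all $n$. By the claim, Theorem 1 applies to the sets $W_n:=y_n-D$. It gives a point of $F(K)\cap\bigcap_n(y_n-D)$, and this point lies in $A$. By Proposition 4, $\mathrm{WMin}(A,C)\neq\emptyset$, which contradicts (3). □

By Proposition 3(ii), we obtain the following strengthening of [4, Theorem 3 and Corollary 6].

**Corollary 1** *Let $C$ be not dense, let $K$ be countably compact, and let $F$ be upper semicontinuous. If $F(x)+C$ is vectorially closed and different from $Y$ for every $x\in K$, then* (SOP) *has a weak minimal solution.*

Because of (2), countable compactness is needed for one level set only.

**Corollary 2** *Let $C$ be not dense, and let $F$ be upper semicontinuous with admissible values. Assume that, for some $v\in Y$, the set $K_0:=\{x\in K:F(x)\cap(v-\mathrm{cl}(C))\neq\emptyset\}$ is nonempty and countably compact. Then* (SOP) *has a weak minimal solution.*

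*Proof* Applying (2) to the restriction of $F$ to $K_0$, we find $z\in\mathrm{WMin}(F(K_0),C)$ with $z\in v-\mathrm{cl}(C)$. A point of $F(K)\cap(z-\mathrm{cor}(C))$ would lie in $v-\mathrm{cl}(C)$, and hence in $F(K_0)$. So there is no such point. □

The condition $\mathrm{int}(C)\ne\emptyset$ of [4, Proposition 8] can be weakened in the same way.

**Proposition 5** *Let $C$ be not dense, let $K$ be countably compact, and let $F$ be upper semicontinuous with $C$-proper values. Then $F(K)$ is $C$-proper.*

*Proof* Otherwise, choose $a_k\in F(K)\cap(-kq-C)$ for $k\in\mathbb N$. By (P2), a $C$-proper set contains $a_k$ for only finitely many $k$. By Lemma 1, each set $\{a_k:k\geq n\}$ is large. Theorem 1 with $W_n:=-nq-\mathrm{cl}(C)$ gives a point $z$ with $-q-z/n\in\mathrm{cl}(C)$ for all $n\ge1$. Hence $-q\in\mathrm{cl}(C)$, contrary to (P2). □

In the next example, Corollary 1 applies although $F(K)+C$ is not vectorially closed and no value is proper for a closed cone containing $C$.

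**Example 1** Let $Y=\ell_\infty$ have the weak* topology. Put $g(y):=\sum_{k\ge1}2^{-k}y_k$, $q:=(1,1,\dots)$ and
$$C:=\{y\in\ell_\infty:\ g(y)\geq0,\ \liminf_k y_k\geq0\}.$$
This cone is norm closed and has $q$ as a norm interior point. Hence $\widehat C=C$ and $q\in\mathrm{cor}(C)$. If $g(y)>0$, the finitely supported truncations of $y$ eventually lie in $C$ and converge weak* to $y$. So $\mathrm{cl}(C)=\{g\ge0\}$, and $C$ is neither closed nor dense.

Let $d:=(-3,1,1,\dots)$, so that $g(d)=-1$, and let $E:=\{jd:j\in\mathbb N\}$. For $n\ge1$, let $u_n$ have its first $n$ coordinates equal to $0$ and all others equal to $-1+1/n$. On $K:=\{0\}\cup\{1/n:n\geq1\}$, define
$$F(0):=E,\qquad F(1/n):=E\cup\{u_n\}.$$
Since $u_n\to0\in E$, the mapping $F$ is upper semicontinuous. For $a,y\in Y$,
$$\max T_{\{a\}}(y)=\min\{g(y-a),\ \liminf_k(y_k-a_k)\}.$$
For $a=jd$ this tends to $-\infty$ as $j\to\infty$. By Proposition 3(i), all values are admissible, and Corollary 1 applies.

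The same formula gives $T_{F(K)}(-d)=(-\infty,0)$, so $F(K)+C$ is not vectorially closed. Finally, $F(x)+\mathrm{cl}(C)=Y$ for every $x$, because $g(jd)=-j$.

**Remark 1** Theorem 2 extends to relatively solid cones; see [9] for this setting. Drop the assumption $\mathrm{cor}(C)\neq\emptyset$, and let $q$ belong to the algebraic interior $\mathrm{icr}(C)$ of $C$ in $L:=C-C$. Define weak minimality with $\mathrm{icr}(C)$, and put $\widehat C:=\bigcap_{\varepsilon>0}(C-\varepsilon q)$. In place of nondensity, assume that $\mathrm{cl}(C)$ is not a linear subspace. In (a), assume that each $T_{F(x)}(y)$ is empty or has a greatest element.

Then (P1) and (P3) hold for $\mathrm{icr}(C)$, and $\widehat C$ is a convex cone between $C$ and $\mathrm{cl}(C)$. Also $-q\notin\mathrm{cl}(C)$, since otherwise $\mathrm{cl}(C)=\mathrm{cl}(L)$. The proofs of Proposition 4 and Theorem 2 use no other properties of the cone, so they apply unchanged.

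The following examples concern the assumptions on $K$ and on the values. The first shows that countable compactness is necessary, whatever the cone.

**Example 2** Suppose that $K$ is not countably compact. Take nonempty closed sets $K=K_0\supseteq K_1\supseteq\cdots$ with empty intersection, and put $F(x):=\{2^{-n}q:x\in K_n\}$. The values are finite, hence admissible. If $x\in K_n\setminus K_{n+1}$, then $F(x')\subseteq F(x)$ for all $x'\notin K_{n+1}$, so $F$ is upper semicontinuous. However, $F(K)=\{2^{-n}q:n\in\mathbb N\}$ has no weak minimal element.

In (b), compactness cannot be replaced by countable compactness, even for a closed cone with interior points.

**Example 3** Let $K=[0,\omega_1)$ with the order topology, which is countably compact. Let $\Sigma$ be the family of finite subsets of $K$. Take $Y=\ell_\infty(\Sigma)$ with its norm, its positive cone $C$, and $q\equiv1$. For $s\in\Sigma$, let $\chi_s$ be the indicator function of the family of initial segments of $s$, including $s$ itself. Put $y_s:=2^{-|s|}q-\chi_s$.

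If $s$ is a proper initial segment of $t$, then $y_s-y_t\in\mathrm{cor}(C)$. If $s$ is not an initial segment of $t$, then $y_s-y_t$ is negative at the coordinate $s$.

Define $F(\alpha):=\{y_s:s\subseteq[0,\alpha]\}$. This mapping is upper semicontinuous, because $F(\beta)\subseteq F(\alpha)$ for $\beta$ in the open set $[0,\alpha]$. For $y_s\in F(\alpha)$, the point $y_{s\cup\{\alpha\}}$ lies in $\mathrm{WMin}(F(\alpha),C)\cap(y_s-C)$. So all values have the weak domination property. But every $s\in\Sigma$ is a proper initial segment of another member of $\Sigma$, and hence $\mathrm{WMin}(F(K),C)=\emptyset$.

Nor is it enough in (b) that every value have a weak minimal element.

**Example 4** Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $K=\{1,2\}$. Put
$$F(1):=\{(-1,1)\}\cup\big((0,-2)+\mathrm{int}(C)\big),\qquad F(2):=\{(1,-1)\}\cup\big((-2,0)+\mathrm{int}(C)\big).$$
The points $(-1,1)$ and $(1,-1)$ are weak minimal in $F(1)$ and $F(2)$, respectively. The set $F(K)$ is open, so it has no weak minimal element.

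## 5 Characterizations of the ordering cone

In this section, we establish the equivalences listed in Sect. 1. We begin with the converse of Theorem 2. The first construction in its proof is in the spirit of Sterna-Karwat's work on compact sets [16,17]. The second also keeps the image bounded below.

**Theorem 3** *Let $Y$ be metrizable. The following statements are equivalent:*

(i) *$C$ is not dense in $Y$;*

(ii) (SOP) *has a weak minimal solution whenever $K$ is countably compact and $F$ is upper semicontinuous with admissible values;*

(iii) *$\mathrm{WMin}(f([0,1]),C)\neq\emptyset$ for every continuous $f:[0,1]\to Y$.*

*If $Y$ is also complete, they are equivalent to:*

(iv) *$\mathrm{WMin}(f([0,1]),C)\neq\emptyset$ for every continuous $f:[0,1]\to Y$ with $C$-proper image.*

*Proof* Theorem 2 gives (i)⇒(ii). Proposition 3(ii) gives (ii)⇒(iii), and (iii)⇒(iv) is trivial.

Suppose that $C$ is dense. Then $\mathrm{cor}(C)\supseteq q+C$ is dense too. Let $(V_n)$ be a decreasing base of balanced neighborhoods of $0$. Starting from $y_0:=0$ and choosing $y_{n+1}\in(y_n-\mathrm{cor}(C))\cap V_{n+1}$, we obtain a sequence such that
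$$y_0=0,\qquad y_n-y_{n+1}\in\mathrm{cor}(C),\qquad y_n\to0. \tag{4}$$

Given any sequence satisfying (4), put $f(0):=0$ and $f(2^{-n}):=y_n$, and let $f$ be affine on each $[2^{-n-1},2^{-n}]$. The segments $[y_{n+1},y_n]$ eventually lie in any given $V_m+V_m$, so $f$ is continuous. Every point of the image, including $f(0)=y_0$, lies on one of these segments, and
$$[y_{n+1},y_n]\subseteq y_{n+1}+C\subseteq y_{n+2}+\mathrm{cor}(C).$$
So the image has no weak minimal element. This proves (iii)⇒(i).

Now let $Y$ be complete and $C$ dense. The set $I:=(q-C)\cap(C-q)$ is convex, symmetric and absorbing. By Baire's theorem, $W:=\mathrm{cl}(I)$ is a neighborhood of $0$. By density, there exists $p\in(q+C)\cap\frac18W$.

Put $r_n:=2^{-n}$ and $y_0:=0$. Given $y_n\in r_nW$, choose $z_n\in r_nI$ with $y_n-z_n\in V_n\cap\frac{r_n}4W$, and set
$$y_{n+1}:=(y_n-z_n)-2r_np\in\tfrac{r_n}4W+\tfrac{r_n}4W=r_{n+1}W .$$
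Since $y_n-z_n\to0$ and $r_np\to0$, we have $y_n\to0$. Moreover,
$$y_n-y_{n+1}=(z_n+r_nq)+2r_n(p-q)+r_nq\in\mathrm{cor}(C),$$
so (4) holds. We also have $y_n-y_{n+1}\in r_n(q+2p)-C$. Summation gives $y_n\in-2(q+2p)+C$ for all $n$. The image of the associated $f$ lies in this translate of $C$, so it is $C$-proper. Hence (iv) fails. □

**Remark 2** Let $Y$ be complete and metrizable, and let $C$ be vectorially closed. Delete the closedness of $C$ from [4, Theorem 3] and retain all its other hypotheses. By Corollary 1 and Theorem 3(iv), the resulting statement is true if and only if $C$ is not dense.

**Remark 3** Metrizability cannot be omitted from Theorem 3. In the proofs of Theorem 1 and Proposition 4, closedness is applied only to countable subsets. So Theorem 2 remains valid with $\mathrm{cl}(C)$ replaced by any convex cone $D$ such that $C\subseteq D\ne Y$ and $D$ contains the closure of each of its countable subsets.

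Let $Y$ consist of the real functions on an uncountable set that are constant outside a countable subset, with the topology of pointwise convergence. Let $C$ consist of those for which this constant is nonnegative. Then $C$ is algebraically solid and dense, yet one may take $D=C$. Thus (ii) holds while (i) fails.

For the last theorem we use the Gerstewitz functional
$$\varphi(y):=\inf\{t\in\mathbb R:tq-y\in C\}.$$
It is finite, sublinear and nondecreasing with respect to $C$. It satisfies $\varphi(y+tq)=\varphi(y)+t$, $\{\varphi\le0\}=-\widehat C$ and $\{\varphi<0\}=-\mathrm{cor}(C)$; see [11]. The sufficiency parts below use the standard level set argument, as in [4]. The point of the theorem is that the conditions are also necessary.

**Theorem 4** *Consider the problems* (SOP) *in which $K$ is countably compact and $F$ has admissible values.*

(i) *All such problems with $F$ $C$-upper semicontinuous have weak minimal solutions if and only if $\mathrm{vcl}(C)$ is closed.*

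(ii) *All such problems with $F$ Hausdorff $C$-upper semicontinuous have weak minimal solutions if and only if $\mathrm{int}(C)\neq\emptyset$.*

*Both equivalences remain true if one considers only problems in which $K=[0,1]$, each $F(x)+C$ is vectorially closed, and $F(K)$ is $C$-proper.*

*Proof* *Sufficiency.* We first show that $L(y):=\{x\in K:y\in F(x)+\widehat C\}$ is closed for every $y\in Y$. Let $x\notin L(y)$.

In case (i), the set $U:=Y\setminus(y-\widehat C)$ is open, contains $F(x)$, and satisfies $U+C=U$. So $x'\notin L(y)$ for $x'$ near $x$.

In case (ii), vectorial closedness gives $\varepsilon>0$ with $y+\varepsilon q\notin F(x)+\widehat C$. Since $\mathrm{int}(C)=\mathrm{cor}(C)$, the set $V:=\mathrm{int}(C)-\varepsilon q$ is an open neighborhood of $0$. For $x'$ near $x$,
$$F(x')+\widehat C\subseteq F(x)+V+\widehat C\subseteq F(x)+\widehat C-\varepsilon q,$$
and again $x'\notin L(y)$.

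Now fix $y$, and choose a nondecreasing sequence $(t_k)$ in $T_{F(K)}(y)$ that tends to the supremum of this set. The sets $L(y-t_kq)$ are nonempty, closed and decreasing, so they have a common point $x$. Then $\max T_{F(x)}(y)$ is the greatest element of $T_{F(K)}(y)$. By Proposition 3, $F(K)$ is admissible and has a weak minimal element.

*Necessity.* Let $K=[0,1]$, $h(0):=1$, and $h(x):=x$ for $x>0$. Let $\psi:Y\to\mathbb R$ be nondecreasing with respect to $C$, with $\psi(y+tq)=\psi(y)+t$ for all $y$ and $t$. Define
$$F(x):=\{y\in Y:\psi(y)\geq h(x)\}.$$
Then $F(x)+C=F(x)$ is vectorially closed by Proposition 1, and $F(K)=\{\psi>0\}$ is $C$-proper. In particular, the values are admissible. If $y\in F(K)$, then $y-\frac12\psi(y)q\in F(K)$, so there is no weak minimal solution. It remains to choose $\psi$ so that $F$ has the required continuity.

(i) If $\widehat C$ is not closed, take $d\in\mathrm{cl}(C)\setminus\widehat C$. Then $\varphi(-d)>0$. The Hahn–Banach theorem gives a linear functional $\psi\le\varphi$ with $\psi(-d)=\varphi(-d)$. It satisfies $\psi\geq0$ on $C$, $\psi(q)=1$ and $\psi(d)<0$.

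Let $U\supseteq F(x)$ be open, and let $y\in Y$. For large $s>0$ we have $y-sd\in F(x)$. The open set $y-U$ therefore contains $sd\in\mathrm{cl}(C)$, and so it meets $C$. Hence $U+C=Y$, and $F$ is $C$-upper semicontinuous.

(ii) If $\mathrm{int}(C)=\emptyset$, take $\psi:=\varphi$. The complement of $F(x)$ is $h(x)q-\mathrm{cor}(C)$, which has empty interior. Hence $F(x)+V=Y$ for every neighborhood $V$ of $0$, and $F$ is Hausdorff $C$-upper semicontinuous. □

**Remark 4** The three conditions on the cone satisfy
$$\mathrm{int}(C)\neq\emptyset\ \Longrightarrow\ \mathrm{vcl}(C)\text{ is closed}\ \Longrightarrow\ \mathrm{cl}(C)\neq Y .$$
The first implication follows from [4, Theorem 1], which gives $\mathrm{vcl}(C)=\mathrm{cl}(C)$ when $\mathrm{int}(C)\ne\emptyset$. The second holds because $-q\notin\widehat C$. Neither can be reversed. The positive cone of $\ell_\infty$ is weak* closed and has empty weak* interior [4, Example 2]. The cone of Example 1 is vectorially closed and nondense, but not closed.

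**Remark 5** The proof of Theorem 4 does not use the Hausdorff property of $Y$, but Theorem 2 needs it. Give $\mathbb R^2$ the topology of the seminorm $|y_1|$, in which $C=\mathbb R^2_+$ is not dense. With $h$ as above, put $F(x):=\{y:y_1+y_2\geq h(x)\}$ on $[0,1]$. The values are admissible, and the only open set containing a value is $\mathbb R^2$. So $F$ is upper semicontinuous, but there is no weak minimal solution.
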